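# Static Prices with Dynamic Admission Earn a Tight Two-Thirds of the Optimal Revenue in Large Spectrum Markets with Regular Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrum database operator rents $C$ channels during a finite window to secondary users who differ in occupancy length and price sensitivity. We ask how much revenue it loses by fixing one price per user type and adapting only its admission decisions. We assume that occupancy lengths are known and that demand is independent, time-invariant and regular, meaning that revenue curves are concave. We prove that fixed prices earn at least a fraction $2/3-O(\sqrt{\log C/C})$ of the optimal dynamic pricing revenue, uniformly over the window length, the number of types and their occupancy lengths. The constant $2/3$ is best possible as $C\to\infty$, even with one type. The largest gain from dynamic pricing in a large market is therefore exactly $50\%$. For perishable goods, and for reusable resources in steady state, this gain is known to vanish.

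## I. Introduction

A spectrum database knows when the primary users of a band will return. Until then, its operator can rent the channels to secondary users (SUs). A channel can be rented several times, but every rental must end before the window closes. The operator can manage this deadline by changing its prices, or by keeping them fixed and rejecting requests.

Jiang, Duan and Huang [1] compared these two approaches for one channel and linear demand. They reported numerical gains above $30\%$ from dynamic pricing, asked which scheme an operator should choose, and left multiple channels for future work. Their question has a worst-case form: *how much can dynamic pricing add when the operator already controls admission?*

Existing theory suggests that it adds almost nothing when channels are numerous. Fixed prices are asymptotically optimal for a stock sold once before a deadline [2], [3], and for reusable resources without a deadline [4], [7]. We show that this fails when reuse and a deadline occur together, and we determine the exact size of the failure.

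Our main results, all for regular and time-invariant demand, are as follows.

- *A two-thirds guarantee.* For any window, any types and any $C$, static pricing with dynamic admission earns at least $\frac23\gamma_C$ of the optimal revenue, where
$$\gamma_C=\max\Big\{\frac12,\ 1-\frac{1+\sqrt{\ln C}}{\sqrt C}\Big\}.$$
One of two explicit price vectors achieves this (Theorem 1).
- *A matching limit.* The worst-case ratio tends to exactly $2/3$ as $C\to\infty$ (Theorem 2).
- *Short occupancies and linear demand.* Let $k\ge2$ be an integer. If no request exceeds $1/k$ of the window, the worst-case loss in large markets lies between $1/(k+1)$ and $1/k$. For the linear demand of [1], the loss is at most $1/4$ for every $C$, and it can approach $1/8$ in large markets.

The constant is sharp in the many-channel limit. We do not determine the exact ratio for a fixed $C$.

Section II reviews earlier work, and Section III gives the model. Section IV presents the guarantee, Section V the matching instances, and Section VI the extensions. Section VII concludes. Proofs are in the appendices.

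## II. Related Work

For a perishable stock, Gallego and van Ryzin [2] showed that a fixed price is asymptotically optimal. Dütting, Fischer and Klimm [3] found the tight ratio for $C$ goods and regular demand. It is $1-e^{-C}C^C/C!$, which equals $1-1/e$ for one good and tends to one.

For reusable resources in steady state, Paschalidis and Tsitsiklis [4] proved asymptotic optimality of static prices, and Levi and Radovanović [5] gave guarantees for every capacity. Besbes, Elmachtoub and Sun [6] proved the universal ratio $15/19$ for one class with exponential service times. Elmachtoub and Shi [7] extended it to many classes and general service times, with a bound that tends to one as $C$ grows. These are the closest guarantees to ours. Theorem 2 shows that neither the constant $15/19$ nor asymptotic optimality survives a deadline.

For reusable resources over a finite horizon, the policies of Lei and Jasin [8], Rusmevichientong, Sumida and Topaloglu [9], and Feng, Niazadeh and Saberi [10] let prices or assortments vary over time. They do not bound the cost of fixing the prices.

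We borrow three ideas. Choosing a price from an average demand rate and applying Jensen's inequality is the approach of [2], [6], [7]. The rounding in Lemma 1 is standard; see [10] and Alaei [11]. Nearly affine revenue curves appear in the tight examples of [3], [6]. The new step is to rearrange each channel's schedule in two complementary ways. Averaging and uniform scaling give only $1/2$ (Proposition 3).

## III. System Model and Problem Formulation

### A. Pricing and Admission

There are $C$ identical channels, all initially free and available in slots $1,\dots,N$. An SU of type $i\in\{1,\dots,I\}$ needs one channel for $m_i\le N$ consecutive slots, starting on arrival. It can therefore be served only if it arrives in one of the first
$$N_i=N-m_i+1$$
slots. In each of these slots, $\Lambda_i$ SUs of type $i$ arrive.

Valuations are independent and nonnegative, have finite means, and have distributions that depend only on the type. Let $p_i(r)$ be the probability that a type-$i$ valuation is at least $r$.

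In each slot, the operator posts one price per type. Every SU whose valuation is at least its price sends a request. The operator then admits some requests to free channels. Admitted SUs pay and cannot be interrupted, and all other SUs leave. The model of [1] is the case $C=1$, $\Lambda_i=1$, with linear $p_i$.

Let $R^{\rm dyn}$ be the supremum of expected revenue over all policies, which may be randomized and depend on the history. Let $R^{\rm sta}$ be the supremum when each type's price is fixed before slot 1. Admission remains unrestricted in both cases.

**Definition 1 (Regular Demand).** For $0<x\le\Lambda_i$, let
$$r_i(x)=\max\{r:\Lambda_ip_i(r)\ge x\},\qquad R_i(x)=x\,r_i(x),$$
and let $R_i(0)=0$. Demand is *regular* if every $R_i$ is concave.

We assume regular demand throughout. Linear and exponential demand are examples.

### B. Deterministic Problems

A *plan* is an array $x=(x_{i,n})$ of expected admissions, with $0\le x_{i,n}\le\Lambda_i$ for $1\le n\le N_i$ and $x_{i,n}=0$ otherwise, such that
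$$\sum_i\ \sum_{s=n-m_i+1}^{n}x_{i,s}\le C,\qquad n=1,\dots,N.\tag{1}$$

**P1: Dynamic Pricing.**
$$F^{\rm dyn}=\max\Big\{\sum_{i,n}R_i(x_{i,n}):\ x\text{ is a plan}\Big\}.$$

**P2: Static Pricing and Dynamic Admission.**
$$F^{\rm sta}=\sup\Big\{\sum_{i,n}\pi_i\,y_{i,n}:\ \pi\ge0,\ y\text{ is a plan},\ y_{i,n}\le\Lambda_ip_i(\pi_i)\Big\}.$$

For a given price vector $\pi$, Problem **P2** is a linear program.

**Lemma 1.** For every instance,
$$\gamma_CF^{\rm dyn}\le R^{\rm dyn}\le F^{\rm dyn},\qquad \gamma_CF^{\rm sta}\le R^{\rm sta}\le F^{\rm sta}.$$

The proof is in Appendix A. Since $\gamma_C\to1$ and $\gamma_C$ depends on nothing but $C$, comparing the two schemes in large markets amounts to comparing **P1** and **P2**.

## IV. Static Pricing and Dynamic Admission

### A. The Revenue Guarantee

**Theorem 1.** Suppose demand is regular. For every plan $x$, Problem **P2** has two feasible solutions $(\pi^1,y^1)$ and $(\pi^2,y^2)$ such that, for every type $i$,
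$$\pi_i^1\sum_ny^1_{i,n}+\frac12\,\pi_i^2\sum_ny^2_{i,n}\ \ge\ \sum_nR_i(x_{i,n}).\tag{2}$$
Consequently,
$$F^{\rm sta}\ge\tfrac23F^{\rm dyn}\qquad\text{and}\qquad R^{\rm sta}\ge\tfrac23\gamma_CR^{\rm dyn}.$$

The proof is in Appendix C. By (2), choosing between the two solutions once, with probabilities $2/3$ and $1/3$, preserves two-thirds of the planned revenue of every type at the same time.

The difficulty is that a dynamic plan can lower a price briefly, to create demand just when channels become free. A fixed price creates the same demand in every slot. A high price thus requires start times to be spread out, while efficient reuse requires them to be aligned. Our two solutions divide these tasks.

### B. Two Rearrangements of a Channel Schedule

Let $T=N+1$, and give a type-$i$ rental, or *job*, the normalized length $\ell_i=m_i/T$. A job of length $\ell$ is

- *short* if $\ell\le1/3$,
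- *medium* if $1/3<\ell<1/2$,
- *long* if $\ell\ge1/2$.

A *start density* for this job is a nonnegative integrable function $f$ supported on $[0,1-\ell]$. Its *mass* is $|f|=\int f$, and its *load* at time $t$ is $\int_{t-\ell}^tf$.

Two densities play a special role. The *uniform density* $e_\ell$ equals $1/(1-\ell)$ on $[0,1-\ell]$ and has mass one. For a medium job, the *paired density* $d_\ell$ equals $1/(1-2\ell)$ on the disjoint intervals $[0,1-2\ell]$ and $[\ell,1-\ell]$. It has mass two, and describes two consecutive copies of the job placed uniformly at random.

**Lemma 2 (Rearrangement).** Consider finitely many jobs of total length at most one. If some are not short, let one of those be designated the *anchor*, and suppose that any other non-short job is medium. Then each job $j$ has start densities $f_j^1,f_j^2$ with the following properties.

1. For each $h\in\{1,2\}$, the total load of the $f_j^h$ is at most one at every time.
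2. If $j$ is short or long, then $f_j^1,f_j^2\le e_{\ell_j}$ and $|f_j^1|+\frac12|f_j^2|\ge1$.
3. If $j$ is medium, then $(f_j^1,f_j^2)=(e_{\ell_j},0)$ when $j$ is the anchor, and $(f_j^1,f_j^2)=(0,d_{\ell_j})$ otherwise.

The proof is in Appendix B. Short jobs are fitted into the idle time that larger jobs leave near the two ends of the window.

### C. Computing the Static Prices

A plan is $C$ times an average of single-channel schedules. To see this, take nodes $1,\dots,N+1$. Put flow $x_{i,n}$ on a type-$i$ arc from $n$ to $n+m_i$, and put the slack of constraint (1) for slot $n$ on an idle arc from $n$ to $n+1$. The flow across each cut between consecutive nodes is $C$. It therefore decomposes into at most $(I+1)N$ paths from node 1 to node $N+1$.

Draw a path with probability proportional to its flow, and independently draw $U$ uniformly from $(0,1)$. Represent a type-$i$ job that starts in slot $n$ by the interval
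$$(n-1+U,\ n-1+U+m_i)\subset(0,T).$$
We call the result the *random schedule* of the plan.

Its anchor is the non-short job whose interval contains $T/2$, if there is one. Otherwise the anchor is the first non-short job, if any. A long job always contains $T/2$, so Lemma 2 applies. A medium job that is not the anchor never contains $T/2$.

**Algorithm 1: Static Prices and Admission Plan**

1. Solve **P1** to obtain $x$, and form its random schedule.
2. Let $a_i=\sum_nx_{i,n}$. Let $b_i$ be $C$ times the probability that the schedule has an anchor of type $i$.
3. For short and long types, set $\pi_i^1=\pi_i^2=r_i(a_i/N_i)$.
4. For medium types, set
$$\pi_i^1=r_i\Big(\frac{b_i}{N_i}\Big),\qquad \pi_i^2=r_i\Big(\frac{a_i-b_i}{T-2m_i}\Big).$$
5. Solve the linear program **P2** for $\pi^1$ and for $\pi^2$. Keep the better solution and admit requests as in Appendix A.

When an argument of $r_i$ is zero, any price may be used. Almost surely, the anchor of a given path depends on $U$ only through whether $U<1/2$. Thus, given $x$ and the functions $r_i$, the prices and the plan can be computed in time polynomial in $I$ and $N$.

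## V. The Largest Gain from Dynamic Pricing

**Theorem 2.** For all integers $k,m\ge2$ and $C\ge1$, there is a regular instance with one type, occupancy length $m$ and $N=km$, such that
$$F^{\rm dyn}\ge\Big(k+1-\frac1m\Big)C,\qquad F^{\rm sta}\le\Big(k+\frac2m\Big)C.\tag{3}$$
If $\rho_C$ is the infimum of $R^{\rm sta}/R^{\rm dyn}$ over regular instances with $C$ channels and positive optimal revenue, then
$$\frac23\gamma_C\le\rho_C\le\frac{2}{3\gamma_C},\qquad\text{and hence}\qquad\lim_{C\to\infty}\rho_C=\frac23.$$

The proof is in Appendix D. For $k=2$, a channel can be sold twice only if its rentals start in slots $1$ and $m+1$. Dynamic pricing charges about one in these two slots and earns about $2C$. It keeps a few channels for rare SUs with high valuations, who pay about $C$ more in the slots between.

A low fixed price permits both sales but loses the premium. A higher fixed price collects the premium but sells almost no channel twice. Either choice earns at most about $2C$.

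Some correction for finite $C$ is necessary. A single type with $m_1>N/2$ and $\Lambda_1=1$ gives the perishable problem of [3], so $\rho_1\le1-1/e<2/3$.

## VI. Extensions

The proofs for this section are in Appendix E.

### A. Short Spectrum Occupancies

**Proposition 1.** If demand is regular and $M=\max_im_i$, then
$$F^{\rm sta}\ge\Big(1-\frac{M-1}{N}\Big)F^{\rm dyn}.$$

Together with (3), this places the worst ratio $F^{\rm sta}/F^{\rm dyn}$ under $M\le N/k$ between $1-1/k$ and $1-1/(k+1)$. The single-channel experiments of [1] suggested that longer occupancies favor static pricing. In the worst case over large markets, the loss instead grows with the permitted ratio $M/N$. It reaches its maximum once requests may occupy half the window.

### B. Linear Demand

**Proposition 2.** Suppose $p_i(r)=(1-\kappa_ir)^+$ with $\kappa_i>0$. Then $R^{\rm sta}\ge\frac34R^{\rm dyn}$ for every $C$. For every $\varepsilon>0$, there are such instances with arbitrarily large $C$ and $R^{\rm sta}\le(\frac78+\varepsilon)R^{\rm dyn}$.

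In the model of [1], dynamic pricing therefore never adds more than one third to the revenue. With many channels, its gain need not vanish.

### C. Wide Requests and Spatial Reuse

Suppose type $i$ needs several channels, which need not be adjacent. Measuring its admissions in channels rescales $R_i$ and preserves concavity. Hence $F^{\rm sta}\ge\frac23F^{\rm dyn}$ still holds.

More generally, suppose there are several resources $g$, such as interference regions, with capacities $C_g$. An active type-$i$ SU uses $A_{gi}\ge0$ units of resource $g$. Replace (1) by the corresponding constraint for each resource.

**Proposition 3.** With regular demand and any number of resources, $F^{\rm sta}\ge\frac12F^{\rm dyn}$.

## VII. Conclusion and Future Work

For reusable channels with a deadline and regular, time-invariant demand, dynamic pricing retains its value in arbitrarily large markets. Its largest gain over static pricing with dynamic admission is exactly $50\%$ in the many-channel limit.

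Several constants remain open: $\rho_C$ for fixed $C$, the large-market ratio for linear demand, and the ratio for several resources. We also do not know whether $k/(k+1)$ is the exact ratio under $M\le N/k$ when $k\ge3$.

## Appendix A: Proof of Lemma 1

*Upper bounds.* Under any policy, the expected admission counts form a plan. For fixed prices they are feasible for **P2**, so $R^{\rm sta}\le F^{\rm sta}$.

For a dynamic policy, condition on the history up to and including the posting of prices in slot $n$. Let $r$ be the type-$i$ price, and let $z$ be the conditional expected number of type-$i$ admissions. Since $z\le\Lambda_ip_i(r)$, we have $rz\le R_i(z)$. Jensen's inequality bounds the expected revenue by $R_i(\mathbb Ez)$. Summing over $i$ and $n$ gives $R^{\rm dyn}\le F^{\rm dyn}$.

*Lower bounds.* Take a plan $y$ and prices $\pi_{i,n}$ with $y_{i,n}\le\Lambda_ip_i(\pi_{i,n})$. This covers **P2**, and it covers **P1** with $\pi_{i,n}=r_i(y_{i,n})$. Using independent coins, mark requests so that each type-$i$ SU of slot $n$ is marked with probability $y_{i,n}/\Lambda_i$. Process SUs in a fixed order consistent with time.

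It suffices to admit each SU with at least $\gamma_C$ times its marking probability. Use whichever of the following rules has the better guarantee.

*First rule.* Let $q_j$ be the probability that a channel is free at SU $j$'s turn. If $j$ is marked and a channel is free, admit it with probability $1/(2q_j)$. Suppose inductively that every earlier SU is admitted with half its marking probability. By (1), the expected number of busy channels is at most $C/2$. Markov's inequality gives $q_j\ge1/2$, so the rule is well defined. Since $j$'s mark is independent of availability, $j$ is also admitted with half its marking probability.

*Second rule.* Let $\delta=\sqrt{(\ln C)/C}$. Keep each mark independently with probability $1-\delta$, and admit a kept SU whenever a channel is free. An SU in slot $n$ can be blocked only if at least $C$ other kept SUs have intervals containing $n$. Their number is a sum of independent Bernoulli variables with mean at most $(1-\delta)C$. By the Chernoff bound, this event has probability at most
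$$\big((1-\delta)e^{\delta}\big)^C\le e^{-C\delta^2/2}=C^{-1/2}.$$
The rule therefore achieves the factor $1-\delta-C^{-1/2}$. ∎

## Appendix B: Proof of Lemma 2

We first record three facts.

*Uniform placement.* The density $Pe_\ell$ has load at most $Pw(\ell)$, where $w(\ell)=\ell/(1-\ell)$. For a short job,
$$w(\ell)\le\tfrac32\ell\le\tfrac12.\tag{4}$$

*Space beside a block.* A block of length $1-\tau$ whose start is uniform on $[0,\tau]$ has load
$$1-\frac{(\tau-t)^+}{\tau}-\frac{(\tau-(1-t))^+}{\tau},\qquad 0\le t\le1.\tag{5}$$
The two subtracted terms are the probabilities that $t$ lies before and after the block.

*Edge placement.* For $0<\beta\le(1-\ell)/2$, the edge placement of *width* $\beta$ and *height* $v$ is the density equal to $v$ on $[0,\beta]\cup[1-\ell-\beta,1-\ell]$. Its mass is $2\beta v$. The load of its left part is at most
$$v\min\{\ell,\ \beta,\ (\beta+\ell-t)^+\}.\tag{6}$$
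If $\beta+\ell\le\tau$, then (6) is at most $c(\tau-t)^+$, where
$$c=\frac{v\ell}{\tau-\beta}$$
is the *slope* of the placement. For $t\le\beta$ this is immediate. For $\beta\le t\le\beta+\ell$, it follows from $\ell/(\tau-\beta)\le1$. Afterwards (6) is zero. The right part is the mirror image of the left part.

By (5), a block of mass $P$ and a collection of edge placements have total load at most $P$ whenever
$$\sum_jc_j\le P/\tau.\tag{7}$$

At most two jobs are not short, so there are four cases.

### Case 1: All jobs are short

Set $f_j^1=f_j^2=\frac23e_{\ell_j}$. By (4), the load is at most $\sum_j\ell_j\le1$.

### Case 2: The only non-short job is long

Let its length be $1-\tau$, so $\tau\le1/2$ and the short jobs have total length at most $\tau$. We make both rearrangements equal and give every job mass $2/3$. Place the long job uniformly with mass $2/3$. In the rest of this case, sums run over short jobs.

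If $\sum_jw(\ell_j)\le1/2$, place the short jobs uniformly too. The total load is at most $2/3+1/3$.

Otherwise, (4) gives $\eta:=\tau-1/3>0$. Choose $\theta_j\in[0,1]$, equal to zero for one longest short job, such that
$$\sum_j(1-\theta_j)w(\ell_j)=\tfrac12.$$
This is possible because that job alone contributes at most $1/2$. By (4), $\sum_j(1-\theta_j)\ell_j\ge1/3$, and hence
$$\sum_j\theta_j\ell_j\le\eta.\tag{8}$$

Give job $j$ the uniform part $\frac23(1-\theta_j)e_{\ell_j}$. These parts have total load at most $1/3$. If $\theta_j>0$, then $\ell_j\le\tau/2\le1/4$, and we add the edge placement with
$$\beta_j=\min\{\tfrac13,\ \tau-\ell_j\},\qquad v_j=\frac{\theta_j}{3\beta_j}.$$
This brings the mass to $2/3$. The width satisfies $\beta_j\le(1-\ell_j)/2$ and $\beta_j+\ell_j\le\tau$.

Since $\tau/2\le\beta_j\le1/3$, we have $\beta_j(\tau-\beta_j)\ge\eta/3$. Thus $c_j\le\theta_j\ell_j/\eta$. By (8), the slopes sum to at most $1\le(2/3)/\tau$. By (7), the long job and the edge placements have load at most $2/3$. The total load is at most one.

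It remains to check that each density is at most $e_{\ell_j}$. Dropping the index, we need
$$\frac{2(1-\theta)}{3(1-\ell)}+\frac{\theta}{3\beta}\le\frac1{1-\ell},\qquad\text{that is,}\qquad(1+2\theta)\beta\ge\theta(1-\ell).$$
By (8), $\theta\ell\le\eta$, so $\beta\ge\frac13-(1-\theta)\ell$. Therefore
$$(1+2\theta)\beta-\theta(1-\ell)\ \ge\ \frac{1-\theta}{3}-\ell(1-2\theta^2).$$
The right side is affine in $\ell$. It is nonnegative at $\ell=0$ and equals $(1-4\theta+6\theta^2)/12>0$ at $\ell=1/4$. This proves the density bound.

### Case 3: The only non-short job is medium

This job is the anchor. Let its length be $1-\tau$, so $1/2<\tau<2/3$.

In the second rearrangement, omit the anchor and give each short job the density $e_{\ell_j}$. The load is at most $\frac32\tau<1$.

In the first rearrangement, place the anchor uniformly with mass one. Each short job needs mass $1/2$. Give every short job with $\ell_j\le\tau/2$ the edge placement of width $\tau/2<1/3$ and height $1/(2\tau)<1$. It has mass $1/2$, lies below $e_{\ell_j}$, and has slope $\ell_j/\tau^2$. If all short jobs are of this kind, (7) holds and we are done.

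Otherwise, exactly one short job has length $\ell>\tau/2$. Put $\alpha=\tau-\ell$. Since $\ell\le1/3$ and $\tau>1/2$,
$$\tau/4<\alpha<\tau/2,\qquad 4\alpha\ge2-4\ell\ge1-\ell.$$
Give this job the edge placement of width $\alpha$ and height $1/(4\alpha)$. It has mass $1/2$ and lies below $e_\ell$.

The other short jobs have total length at most $\alpha$, so their lengths satisfy $\sum_j(\ell_j-z)^+\le(\alpha-z)^+$ for every $z\ge0$. By (6), the left parts of all edge placements have total load at most
$$G(t)=\frac{\min\{\alpha,(\tau-t)^+\}}{4\alpha}+\frac{\big(\alpha-(t-\tau/2)^+\big)^+}{2\tau}.$$

We claim that $G(t)\le(\tau-t)^+/\tau$. For $t\le\tau/2$, we have $G(t)=\frac14+\frac{\alpha}{2\tau}\le\frac12$, which suffices. The function $G$ is convex on each of $[\tau/2,\tau-\alpha]$ and $[\tau-\alpha,\tau]$, so on these intervals it is enough to check the endpoints. The remaining values are
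$$G(\tau-\alpha)=\frac14+\frac{2\alpha-\tau/2}{2\tau}=\frac\alpha\tau,\qquad G(\tau)=0.$$
Also $G=0$ beyond $\tau$. The claim follows. By symmetry and (5), the total load is at most one.

### Case 4: Two jobs are not short

Let the anchor have length $L$, and let the other job, which is medium, have length $L'$. Define
$$\tau_1=1-L,\qquad\tau_2=1-2L',\qquad\alpha=1-L-L'.$$
The short jobs have total length at most $\alpha$, and
$$0\le\alpha<\tfrac13,\qquad0<\tau_2<\tfrac13<\tau_1<\tfrac23,\qquad2\tau_1+\tau_2=1+2\alpha.\tag{9}$$

Give the anchor the densities $(e_L,0)$ and the other job $(0,d_{L'})$. Rearrangement $h$ then contains a uniformly placed block of length $1-\tau_h$ and mass one.

For a short job of length $\ell$, put
$$\lambda=\frac{\alpha}{1-\ell},\qquad\beta_h=\tau_h-\max\{\ell,\ \tau_h\lambda\}.$$
In rearrangement $h$, give it the edge placement of height $1/(1-\ell)$ and width $\min\{\beta_h,(1-\ell)/2\}$. If $\beta_h\le0$, use the zero density. These densities lie below $e_\ell$. The slope is at most
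$$\frac{\ell}{(1-\ell)\tau_h\lambda}=\frac{\ell}{\alpha\tau_h},$$
so (7) holds in both rearrangements.

It remains to check the masses. If $\beta_1\ge(1-\ell)/2$, then $|f^1|=1$. Otherwise, since $\beta_2<1/3\le(1-\ell)/2$,
$$|f^1|+\tfrac12|f^2|\ge\frac{2\beta_1+\beta_2}{1-\ell}.$$
By (9), this is at least one provided that
$$2\max\{\ell,\tau_1\lambda\}+\max\{\ell,\tau_2\lambda\}\le2\alpha+\ell.\tag{10}$$

If $\tau_2\lambda\le\ell$, then (10) follows from $\ell\le\alpha$ and $\tau_1\lambda\le\alpha$. The latter holds because $\tau_1<2/3\le1-\ell$.

If $\tau_2\lambda>\ell$, the left side of (10) is $\alpha(1+2\alpha)/(1-\ell)$. Since $\ell\le\alpha<1/3$,
$$\alpha(1+2\alpha)\le2\alpha\le2\alpha+\ell(1-\ell-2\alpha)=(2\alpha+\ell)(1-\ell).$$
This gives (10) and completes the proof. ∎

## Appendix C: Proof of Theorem 1

Form the random schedule of the given plan $x$, and define $a_i,b_i,\pi^1,\pi^2$ as in Algorithm 1. Apply Lemma 2 to each of the finitely many pairs of a path and its anchor. Set
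$$y^h_{i,n}=C\,\mathbb E\sum_{j\text{ of type }i}\ \int_{(n-1)/T}^{n/T}f_j^h(s)\,ds.$$
This vanishes for $n>N_i$, because $T(1-\ell_i)=N_i$.

For $y^h$, the left side of (1) is $C$ times the expected load of rearrangement $h$ at time $n/T$. Hence (1) holds. We now verify the demand constraints and (2), using the fact that the expected number of type-$i$ jobs is $a_i/C$.

*Short and long types.* Property 2 of Lemma 2 gives
$$y^h_{i,n}\le\frac{a_i}{N_i}\le\Lambda_ip_i(\pi_i^h),\qquad\sum_ny^1_{i,n}+\frac12\sum_ny^2_{i,n}\ge a_i.$$
The left side of (2) is therefore at least $N_iR_i(a_i/N_i)$. By Jensen's inequality, this is at least $\sum_nR_i(x_{i,n})$.

*Medium types.* Write $D_i=T-2m_i>0$. In unnormalized time, $C$ times the intensity of type-$i$ start times in the random schedule is
$$u(s)=x_{i,\lfloor s\rfloor+1},\qquad0\le s<N_i.$$
Split it as $u=u'+u''$, where $u'$ counts anchors and $u''$ counts the other jobs. Their integrals are $b_i$ and $a_i-b_i$.

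A medium job that is not the anchor avoids $T/2$. Thus $u''$ is supported on
$$[0,\ T/2-m_i]\ \cup\ [T/2,\ T-m_i],$$
a set of length $D_i$. Since $u\le\Lambda_i$, both $b_i/N_i$ and $(a_i-b_i)/D_i$ lie in $[0,\Lambda_i]$, so the prices are well defined.

Property 3 of Lemma 2 gives
$$y^1_{i,n}=\frac{b_i}{N_i}\quad(1\le n\le N_i),\qquad y^2_{i,n}\le\frac{a_i-b_i}{D_i},\qquad\sum_ny^2_{i,n}=2(a_i-b_i).$$
The demand constraints hold, and the left side of (2) equals
$$N_iR_i\Big(\frac{b_i}{N_i}\Big)+D_iR_i\Big(\frac{a_i-b_i}{D_i}\Big).\tag{11}$$

A concave function that vanishes at zero is subadditive. Therefore
$$\sum_nR_i(x_{i,n})=\int R_i(u)\le\int R_i(u')+\int R_i(u'').$$
Jensen's inequality, applied on the sets of lengths $N_i$ and $D_i$, bounds this by (11). This proves (2).

Finally, take $x$ optimal for **P1** and sum (2) over the types. We obtain $\frac32F^{\rm sta}\ge F^{\rm dyn}$. Lemma 1 then gives $R^{\rm sta}\ge\frac23\gamma_CR^{\rm dyn}$. ∎

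## Appendix D: Proof of Theorem 2

Let $K=(k-1)m$, so the possible starts are $1,\dots,K+1$. Take $\Lambda=C$ and
$$p(r)=\begin{cases}1,&r\le1+1/K,\\[2pt] \dfrac1{K(r-1)},&1+1/K<r\le K+1,\\[6pt] 0,&r>K+1.\end{cases}$$
The revenue curve is $R(x)=\min\{(K+1)x,\ x+C/K\}$, which is concave.

*Dynamic pricing.* Set $x_n=C(1-1/K)$ at the $k$ starts $1,m+1,\dots,K+1$, and $x_n=C/K^2$ at all other starts. Each slot is covered by one start of the first kind and at most $K$ of the second, so this is a plan.

A start of the first kind earns $C$, and a start of the second kind earns at least $C/K$. Hence
$$F^{\rm dyn}\ge kC+(K+1-k)\frac CK=\Big(k+1-\frac1m\Big)C.$$

*Static pricing.* Take a price $r$ with $z=p(r)>0$. Then $r\le1+1/(Kz)$. Every job starting by slot $K$ covers one of the $k-1$ slots $m,2m,\dots,K$. The last start contributes at most $zC$ admissions. The total admissions $S$ therefore satisfy
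$$S\le C\min\{k-1+z,\ (K+1)z\}.$$
It follows that
$$\frac{rS}{C}\le\frac SC+\frac{S}{CKz}\le k-1+\frac1K+z+\min\Big\{\frac1{mz},\,1\Big\}.$$

For $z\le1/m$, the last two terms sum to at most $1+1/m$. On $[1/m,1]$ their sum is convex and equals $1+1/m$ at both endpoints. Since $K\ge m$, we obtain $rS\le(k+2/m)C$. This proves (3).

Now take $k=2$. By Lemma 1,
$$\rho_C\le\frac{2+2/m}{\gamma_C(3-1/m)}.$$
Letting $m\to\infty$ gives the upper bound on $\rho_C$. The lower bound is Theorem 1. ∎

## Appendix E: Proofs of Propositions 1–3

### A. Proposition 1

Let $x$ be optimal for **P1**, and let $a_i=\sum_nx_{i,n}$. Types with $a_i=0$ can be ignored. Summing (1) over the slots gives $\sum_im_ia_i\le NC$.

Use the price $r_i(a_i/N)$ and the constant admission rate $a_i/N$. The load is at most $\sum_im_ia_i/N\le C$. By Jensen's inequality over all $N$ slots, type $i$ earns
$$N_iR_i(a_i/N)\ge\frac{N_i}{N}\sum_nR_i(x_{i,n}).$$
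The result follows from $N_i\ge N-M+1$. ∎

### B. Proposition 2

Post the prices $3/(4\kappa_i)$, at which each SU requests with probability $1/4$. We simulate an arbitrary dynamic policy on virtual requests.

Suppose its current price for an SU has request probability $q$.

- If $q\le1/4$, pass a real request to the simulation with probability $4q$.
- If $q>1/4$, always pass a real request. If the SU does not request, create a virtual request with probability $(4q-1)/3$.

With independent coins, the virtual requests have the correct joint law. Admit an SU exactly when the simulation admits it and its request is real. This is feasible, because we serve a subset of the simulated admissions.

Given the simulated trajectory, a virtual request is real with probability $\min\{1,1/(4q)\}\ge1-q$. It therefore pays at least $\frac34(1-q)/\kappa_i$ in expectation when the simulation admits it. This is three quarters of its simulated price, which proves the first claim.

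For the second claim, take one type with $\kappa=1$, occupancy length $m\ge2$, $N=2m$ and $\Lambda=4C/3$, where $3$ divides $C$. Admit $C/3$ at each of the starts $1$ and $m+1$, and $2C/(3(m-1))$ at each start between them. This plan gives
$$F^{\rm dyn}\ge\frac{7C}{6}-\frac{C}{3(m-1)}.$$
A fixed price with request rate $zC>0$ equals $1-3z/4$ and permits at most $(1+z)C$ admissions. Thus
$$F^{\rm sta}\le C\max_z\,(1+z)(1-3z/4)=\frac{49C}{48}.$$
The ratio of these two bounds tends to $7/8$ as $m\to\infty$. Lemma 1 completes the proof for large $C$. ∎

### C. Proposition 3

Let $x$ be an optimal dynamic plan, with $a_i=\sum_nx_{i,n}$. Use the price $r_i(a_i/N_i)$ and the constant admission rate $a_i/(2N_i)$. By Jensen's inequality, this earns at least half of each type's revenue.

Since $m_i+N_i=T$, we have $\min\{m_i,N_i\}/N_i\le2m_i/T$. The planned number of active type-$i$ SUs is therefore at most $a_im_i/T$ in every slot. Summing the dynamic plan's constraints for resource $g$ over time gives $\sum_iA_{gi}a_im_i\le NC_g$. Hence the static plan is feasible. ∎
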